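# Forgetting History for Byzantine Robust Optimization: The Exact Complexity of One-Step Centered Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its default form, centered clipping takes one clipping step per round, with a fixed radius, around the previous aggregate. Existing guarantees instead assume an accurate center, repeat the step many times, or bound the gradients. We ask what the remembered center costs. First, we show that a single Byzantine worker can make the default method diverge on a one-dimensional quadratic. We then determine its complexity. With a fraction $\delta$ of attackers and the best constant parameters in the usual momentum regime, it reaches gradient norm $\epsilon$ in
$$\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{\delta(L\Delta)^{3/2}}{\epsilon^3}+\frac{\delta\sigma^2L\Delta}{\epsilon^4}\Big)$$
rounds. The middle term is absent for an ideal robust aggregator. Finally, we remove this term by multiplying the center by the momentum parameter. The resulting method still computes one clipped sum per round. It works from every starting point, for every Byzantine minority, with only a variance bound on the noise.

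## 1 Introduction

> *"In the practical use of our intellect, forgetting is as important a function as recollecting."* – William James.

Karimireddy, He and Jaggi (2021) use history twice in their defense against Byzantine workers. Each worker averages its past gradients into a momentum vector. The server then clips these vectors around its own previous output. One clipping step is their default, and is the reason the method is attractive: the aggregate is a sum of bounded terms, each depending on a single worker.

Their analysis explains the first use of history but does not cover the second. A single step is shown to be robust *if* its center is already accurate. Other centers are handled by repeated steps and sample splitting, for $\delta\le0.1$. In the default method, however, the center is produced by earlier rounds, and the attackers helped to choose it.

We study this feedback loop. The aggregate can change by at most the clipping radius per round, so the model has inertia and a limited ability to brake. A small radius makes training unstable, while a large radius lets the attackers stall it. We determine the resulting trade-off up to constants, and then show that letting the center decay eliminates it.

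**Contributions.**

- We give an attack with which one worker causes divergence on a quadratic, and we find its sharp threshold for small $\delta$ (Theorem 1).
- We prove that the default method converges below a stability threshold, for every $\delta<1/2$, and that this threshold is sharp (Theorems 2 and 3).
- We prove matching upper and lower bounds on its number of rounds (Theorem 4).
- We give a modification that needs no stability condition and has the round complexity known for ideal aggregators (Theorem 5 and Corollary 6).

**Setup.** We work in the model of Karimireddy et al. (2021).

**Definition 1 (Problem).** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and infimum $f^\star$, with $f(x_0)-f^\star\le\Delta$. Among $n$ workers, a fixed set of $\delta n$ are Byzantine. They see all computations so far and may send anything, including honest messages. The others form the good set $\mathcal G$. In round $t$, each $i\in\mathcal G$ computes a vector $g_{i,t}$. Given the past, these vectors are independent, with mean $g_t:=\nabla f(x_{t-1})$ and variance at most $\sigma^2$.

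Fix a step size $\eta>0$, a radius $\tau>0$ and a momentum parameter $\beta=1-\alpha\in[0,1)$. Put $\lambda(D)=\min(1,\tau/D)$, with $\lambda(0)=1$, and $\operatorname{clip}(y)=\lambda(\|y\|)y$. Starting from $m_{i,0}=v_0=0$, good workers send $m_{i,t}=\beta m_{i,t-1}+\alpha g_{i,t}$. The server computes
$$v_t=\hat v_t+\frac1n\sum_{i=1}^n\operatorname{clip}(m_{i,t}-\hat v_t),\qquad x_t=x_{t-1}-\eta v_t .$$
Default **centered clipping (CC)** uses the center $\hat v_t=v_{t-1}$. Our **forgetful centered clipping (FCC)** uses $\hat v_t=\beta v_{t-1}$.

Throughout, $1-2\delta\ge\kappa$ for a fixed $\kappa\in(0,1]$. Positive constants $c,C$, and those hidden in $O$ and $\Theta$, depend only on $\kappa$.

## 2 Related work

**Guarantees for centered clipping.** Gorbunov et al. (2022) iterate the clipping step toward its fixed point. Shi et al. (2025) analyze a single step from a center assumed to be accurate. Otsuka et al. (2026) assume bounded stochastic gradients, project the center onto a ball, and use a radius so large that good messages are never clipped. Aggregators that compare messages with one another can tolerate any minority (Allouah et al., 2023), but they give up the form of a single sum. We know of no earlier convergence guarantee for default CC under Definition 1.

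**Attacks and instability.** Özfatura et al. (2022) observe that attackers can compute the center and position their messages relative to it. They demonstrate a loss of accuracy experimentally. Our attack uses their observation. Boudou et al. (2026) study a different defect, the loss of monotonicity under non-affine aggregation. Oscillations caused by rate limits are classical in control (Klyde et al., 1997), as are remedies for integrator windup (Åström and Rundqwist, 1989). FCC is in that spirit, and the energy in Appendix B is a Lyapunov function of Lur'e type. Appendix D uses a nonconservative force field, a subject studied by Berry and Shukla (2012).

**Clipping differences.** With one worker, no noise and no momentum, CC is the single-node Clip21 method of Khirirat et al. (2023). Their theorem requires $\eta L\lesssim\tau^2/(L\Delta)$. For $\tau\le\sqrt{L\Delta}$ we improve this to $\eta L\lesssim\tau/\sqrt{L\Delta}$ and show that the new condition is necessary. Islamov et al. (2025) show that noise can prevent Clip21 from converging, and repair it with two momentum sequences. Malinovsky et al. (2024) clip gradient differences at a radius proportional to the last step. Far from stationarity, FCC resembles normalized momentum (Cutkosky and Mehta, 2020).

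## 3 Brittleness of the remembered center

Consider $f(x)=Lx^2/2$ on the real line, without noise. In the **echo attack**, each Byzantine worker sends
$$v_{t-1}+\tau\operatorname{sign}(v_{t-1}).$$
This exaggerates the server's last step and requires no knowledge of any gradient.

To see why it works, suppose that the good messages are being clipped. On the way toward the minimum, all workers push together, and the speed grows by $\tau$ per round. Past the minimum, the attackers resist braking, and the speed falls by only $(1-2\delta)\tau$ per round. The swings therefore grow, unless they are small enough for damping to win.

**Theorem 1 (Echo attack).** *Let $f(x)=Lx^2/2$, $\sigma=0$ and $\eta L\le\alpha/8$. There is an absolute constant $C$ such that the following hold.*

1. *If $\delta\le1/3$ and $\delta^2\eta L\,|f'(x_0)|\ge C\tau$, the echo attack makes the iterates of CC unbounded.*
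2. *If $\delta\le1/60$ and $\delta^2\eta L\,|f'(x_0)|\le\tau/800$, the iterates are bounded under every attack.*

**Remark (One attacker is enough).** For $\delta=0$, the iterates on this function are bounded from every starting point. For $\delta=1/n$ they are not, however large $n$ is and however small the step size. This does not contradict the theorems of Karimireddy et al. (2021). It shows that the default method need not maintain the accurate center that their one-step guarantee assumes.

## 4 The exact price of the remembered center

### 4.1 Stability threshold

Our upper bounds involve the error level
$$\mathcal E:=\delta^2\tau^2+\frac{\alpha\sigma^2}{n}+\frac{\alpha^2\sigma^4}{\tau^2}.$$
Its terms come from the attackers, the averaged noise and the clipping bias, respectively.

**Theorem 2 (Convergence of CC).** *There are constants $c,C$ with the following property. Let $p\in(0,1)$ and $H=(\Delta+\eta T\mathcal E)/p$. If $\eta L\le c\alpha$ and $\eta L\sqrt{LH}\le c\tau$, then with probability at least $1-p$, CC satisfies*
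$$\frac1T\sum_{t=1}^T\|g_t\|^2\le\frac Cp\Big(\frac{\Delta}{\eta T}+\mathcal E\Big).$$

*Proof sketch.* While $f-f^\star\lesssim H$, gradients have norm $O(\sqrt{LH})$. The noiseless momentum then moves by $O(\eta L\sqrt{LH})$ per round. The good majority can move the center at speed $\kappa\tau$, so the center keeps up. A cubic potential bounds the accumulated tracking error, which in turn keeps $f-f^\star\lesssim H$. ∎

On the quadratic of Theorem 1, the threshold improves by a factor $\delta^{-2}$. For general functions no such improvement is possible.

**Theorem 3 (The threshold is sharp).** *There are a $1$-smooth, strongly convex $\varphi:\mathbb R^2\to\mathbb R$ with minimum $\varphi(0)=0$, a ray from the origin, and absolute constants $c,C$ with the following property. Let $f=L\varphi$ and $\eta L\le\alpha$, and let all workers follow the protocol with exact gradients. If $x_0$ lies on the ray and $\eta L\sqrt{Lf(x_0)}\ge C\tau$, then CC satisfies*
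$$\|x_t\|\ge c\,(\|x_0\|+\eta\tau t^2)\qquad\text{for all }t\ge0.$$

*Proof sketch.* At large scales, CC moves like a particle under the force $-\nabla f/\|\nabla f\|$. This force need not be conservative. For a regularized sum of three squared hinges, we compute an orbit that gains speed on every lap and show that the discrete method follows it. ∎

### 4.2 Rate of convergence

**Definition 2 (Complexity of CC).** Given $(L,\Delta,\sigma,n,\delta,\epsilon)$, let $T_{\rm CC}$ be the least $T$ for which some $(\eta,\beta,\tau)$ with $\eta L\le\alpha$ ensures
$$\Pr\Big[\frac1T\sum_{t=1}^T\|g_t\|\le\epsilon\Big]\ge\frac34$$
on every problem in Definition 1.

The regime $\eta L\le\alpha$ contains the choice $\alpha=8\eta L$ of Karimireddy et al. (2021). It also contains every step size up to $1/L$ without momentum.

**Theorem 4 (Exact complexity).** *If $\delta\ge1/n$ and $\epsilon\le c\sqrt{L\Delta}$ for a small enough $c$, then*
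$$T_{\rm CC}=\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{\delta(L\Delta)^{3/2}}{\epsilon^3}+\frac{\delta\sigma^2L\Delta}{\epsilon^4}\Big).$$

**Remark (The middle term).** Resisting the attackers requires $\tau\lesssim\epsilon/\delta$. Stability requires $\eta L\sqrt{L\Delta}\lesssim\tau$. Together these force a small step size. The resulting term dominates when $\sigma^2/\sqrt{L\Delta}\ll\epsilon\ll\delta\sqrt{L\Delta}$. In particular, with exact gradients CC needs order $\epsilon^{-3}$ rounds, while the coordinate-wise median recovers the gradient exactly and needs order $\epsilon^{-2}$.

## 5 Robust optimization by forgetting

A good worker multiplies its old momentum by $\beta$ in every round. FCC has the server do the same. This caps the speed at $\|v_t\|\le\tau/\alpha$, whatever the attackers send. The center may now be far from the good messages, so FCC is not an accurate estimator of their mean. We show that it nevertheless makes steady progress.

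**Theorem 5 (Convergence of FCC).** *Let $\alpha\le\kappa/8$ and $\eta L\le\kappa\alpha/24$, and put $R=\kappa\tau/(2\alpha)$. For every $\tau>0$, every starting point and every $T\ge1$, FCC satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\big[\|g_t\|\min(\|g_t\|,R)\big]\le C\Big(\frac{\Delta}{\eta T}+\mathcal E\Big).$$

**Corollary 6.** *For each $\epsilon>0$ there are parameters $(\eta,\beta,\tau)$, independent of $\Delta$ and $T$, with which FCC satisfies $\frac1T\sum_{t\le T}\mathbb E\|g_t\|\le\epsilon$ for every*
$$T\ge C\Big(\frac{L\Delta}{\epsilon^2}+\Big(\delta+\frac1n\Big)\frac{\sigma^2L\Delta}{\epsilon^4}\Big).$$

By Markov's inequality, the same order suffices for the criterion of Definition 2. Forgetting therefore removes the middle term of Theorem 4.

**Remark (Comparison).** These are the leading terms that Karimireddy et al. (2021) obtain, for the squared gradient norm, from an abstract robust aggregator. FCC attains them for the gradient norm with one clipping step of fixed radius. It needs no sample splitting and no accurate initial center, and it raises the tolerated fraction from $0.1$ to any constant below $1/2$.

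## 6 Conclusion

The memory inside centered clipping can be exploited by one attacker, and guarding against instability costs exactly order $\delta(L\Delta)^{3/2}/\epsilon^3$ additional rounds. Letting that memory decay with the workers' momentum removes the cost. Our lower bounds concern CC with constant parameters and $\eta L\le\alpha$, and make no claim about other algorithms. We have not optimized the constants or run experiments, so the size of the effect in neural network training remains open.

# Appendix

The notation of Appendix A is used throughout. Notation introduced in a later appendix is local to it.

## A Supporting lemmas

Define the noiseless momentum by $M_0=g_1$ and $M_t=\beta M_{t-1}+\alpha g_t$. For $i\in\mathcal G$,
$$m_{i,t}=M_t-\beta^tg_1+\xi_{i,t},\qquad \xi_{i,t}:=\sum_{k=1}^t\alpha\beta^{t-k}(g_{i,k}-g_k).$$
Write $\operatorname{avg}$ for the average over $\mathcal G$, and put
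$$r_t=\|\operatorname{avg}\xi_{i,t}\|+\operatorname{avg}\big(\|\xi_{i,t}\|-\kappa\tau/16\big)_+,\qquad s_t=\beta^t\|g_1\|+\delta\tau+r_t.$$
The errors before and after the clipping step are $D_t=\|M_t-\hat v_t\|$ and $a_t=\|M_t-v_t\|$.

Let $\ell_t=\sum_{k=1}^{t-1}\beta^{t-k}\|g_{k+1}-g_k\|$. Expanding in consecutive differences gives, for $1\le u\le t$,
$$\|M_t-g_t\|\le\ell_t,\qquad\sum_{k=1}^t\alpha\beta^{t-k}\|g_k-g_t\|\le\ell_t,\qquad\beta^{t-u}\|g_u-g_t\|\le\ell_t.\tag{1}$$
Smoothness and Young's convolution inequality give
$$\ell_t\le\eta L\sum_{k<t}\beta^{t-k}\|v_k\|,\qquad\sum_{k\le t}\ell_k^2\le\Big(\frac{\eta L}{\alpha}\Big)^2\sum_{k\le t}\|v_k\|^2.\tag{2}$$
We also use the standard bound $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$.

**Lemma 1 (One clipping step).** *For any center, $a_t\le D_t-\lambda(D_t)\big(\tfrac34\kappa D_t-2s_t\big)$.*

*Proof.* Drop the index $t$. Let $d=M-\hat v$, $\lambda=\lambda(D)$ and $\zeta=-\beta^tg_1$. For every vector $y$,
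$$\|\operatorname{clip}(d+y)-\operatorname{clip}(d)\|\le2\lambda\|y\|.\tag{3}$$
If $D\le\tau$, this holds because clipping is nonexpansive. If $D>\tau$, put $D'=\|d+y\|$. Then $\operatorname{clip}(d+y)$ differs from $\lambda(d+y)$ by $|\min(D',\tau)-\lambda D'|\le\lambda|D'-D|$, which gives (3).

Let $e=\operatorname{avg}\operatorname{clip}(d+\zeta+\xi_i)-\lambda d$. We claim that
$$\|e\|\le\kappa\lambda D/4+2\lambda(\|\zeta\|+r).$$
If $D\ge\tau/2$, use (3) and $\operatorname{avg}\|\xi_i\|\le\kappa\tau/16+r$. If $D<\tau/2$, then $\lambda=1$ and $\operatorname{clip}(d+\xi_i)$ is within $(\|\xi_i\|-\tau/2)_+$ of $d+\xi_i$, so $\|e\|\le\|\zeta\|+r$.

The Byzantine terms contribute at most $\delta\tau\le\delta\lambda D+\lambda\delta\tau$. Substituting both bounds into $a\le D-(1-\delta)\lambda D+\|e\|+\delta\tau$ proves the lemma. ∎

**Lemma 2 (Noise).** *We have $\mathbb Er_t^2\le C\mathcal E$. If $\alpha\le1/2$, then also $\mathbb E\max_{0\le u\le t}\beta^{t-u}r_u^2\le C\mathcal E$.*

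*Proof.* Put $\rho^2=\alpha\sigma^2$. Orthogonality of the noise terms gives $\mathbb E\|\xi_{i,t}\|^2\le\rho^2$ and $\mathbb E\|\operatorname{avg}\xi_{i,t}\|^2\le2\rho^2/n$. The vectors $\xi_{i,t}$ need not be independent. However, for $i\ne j$, conditional independence and induction on $t$ give
$$\mathbb E\|\xi_{i,t}\|^2\|\xi_{j,t}\|^2\le\mathbb E\big(\beta^2\|\xi_{i,t-1}\|^2+\alpha\rho^2\big)\big(\beta^2\|\xi_{j,t-1}\|^2+\alpha\rho^2\big)\le\rho^4.$$
Expand the square of the second term of $r_t$. Use $(x-b)_+\le x$ on the diagonal and $(x-b)_+\le x^2/(4b)$ off it. This gives $\mathbb Er_t^2\le C(\rho^2/n+\rho^4/\tau^2)$.

Next write $r_u=\Psi((\xi_{i,u})_i)$, where $\Psi$ is convex and nonnegative with $\Psi(0)=0$. For fixed $t'$, the vectors $Z_u=\beta^{t'-u}(\xi_{i,u})_i$ with $u\le t'$ form a martingale, and $\beta^{t'-u}r_u\le\Psi(Z_u)$. Doob's inequality gives
$$\mathbb E\max_{u\le t'}\beta^{2(t'-u)}r_u^2\le4\mathbb Er_{t'}^2.$$
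Let $J=\lceil1/\alpha\rceil$ and $t'=t-jJ$. For $t'-J<u\le t'$ we have $\beta^{t-u}\le4e^{-j}\beta^{2(t'-u)}$. Summing over $j\ge0$ finishes the proof. ∎

**Lemma 3 (Tracking).** *Let $q\in\{1,2\}$, $\theta\in(0,1]$ and $W_q(D)=D^q(1+D/\tau)$. Suppose that $D,D',s\ge0$ satisfy $D'\le D-\lambda(D)(\theta D-s)$ and $D'\le D+2\tau$. Then*
$$W_q(D')+\tfrac\theta2D^q\le W_q(D)+8(3s/\theta)^q.$$

*Proof.* If $D\ge2s/\theta$, then $D'\le(1-\theta\lambda(D)/2)D$. Hence $W_q(D')\le(1-\theta\lambda(D)/2)W_q(D)$, and the claim follows from $\lambda(D)W_q(D)\ge D^q$. Otherwise $D,D'\le X:=3s/\theta$. Then $D'\le D+2\tau$ gives $W_q(D')-W_q(D)\le X^q+2(q+1)X^q\le7X^q$. ∎

## B Proof of Theorem 1 – Echo attack

Put $h=\eta L$, $G=|g_1|$ and $p=1-\delta$. All good workers send the same value $m_t$. Let $d_t=m_t-v_{t-1}$ and $e_t=\operatorname{clip}(d_t)$. Then
$$w_t:=v_t-v_{t-1}=pe_t+\delta\tau u_t,\qquad|w_t|\le\tau,$$
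where the attackers choose $u_t\in[-1,1]$. With $v_k=0$ for $k\le0$,
$$m_{t+1}-m_t=\alpha\beta^tg_1-h\sum_{j\ge0}\alpha\beta^jv_{t-j}.$$
The sum is within $\tau/\alpha$ of $v_t$. Since $h\le\alpha/8$,
$$d_{t+1}-d_t=-hv_t-w_t+y_t+\alpha\beta^tg_1,\qquad|y_t|\le\tau/8.\tag{4}$$
Let $\Phi$ be the Huber function, defined by $\Phi(0)=0$ and $\Phi'=\operatorname{clip}$.

**Part 1.** The attack sets $u_t=\operatorname{sign}(v_{t-1})$, so $u_tv_t\ge|v_{t-1}|-\tau$. Define $E_t=p\Phi(d_t)+\frac h2v_{t-1}^2$. We have $\Phi(d_{t+1})-\Phi(d_t)\ge e_t(d_{t+1}-d_t)$ and $v_t^2-v_{t-1}^2=2v_tw_t-w_t^2$. After substituting (4), the terms $hpe_tv_t$ cancel, leaving
$$E_{t+1}-E_t\ge\delta\tau h|v_{t-1}|-\tfrac54\tau^2-\tau\alpha\beta^tG.$$

Let $N_0=\sqrt{G/(h\tau)}$, $N=\lfloor N_0/2\rfloor$ and $t_0=\lceil N_0/4\rceil$. The hypothesis says $\delta hN_0\ge\sqrt C$. Thus $\delta hN_0\le hN_0\le\alpha N_0\le N_0$ are all as large as we wish.

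For $t\le t_0\le N_0/2$, we have $|v_t|\le\tau t\le G/8$ and $|g_t-g_1|\le h\tau t^2/2\le G/8$. Hence $|m_{t_0}|\ge\frac78(1-\beta^{t_0})G\ge\frac34G$. It follows that $E_{t_0}\ge\tau G/3\ge h\tau^2N^2$.

For $t\ge t_0$, we have $\alpha\beta^tG\le\tau(\alpha N_0)^2e^{-\alpha N_0/4}\le\tau/2$. Therefore
$$E_{t+1}-E_t\ge\delta\tau h|v_{t-1}|-2\tau^2,\qquad|d_{t+1}-d_t|\le h|v_t|+2\tau.\tag{5}$$

Suppose that $t\ge t_0$ and $E_t\ge h\tau^2N^2$. We claim that $|v_k|\ge\tau N/8$ for some $k\in[t-1,t+N-1]$. If not, then $|d_t|\ge\Phi(d_t)/\tau\ge h\tau N^2/2$. By (5), $d$ changes by at most $h\tau N^2/4$ over the next $N$ rounds. It therefore stays clipped and keeps its sign. Each of $w_t,\dots,w_{t+N-1}$ has that sign and magnitude at least $\tau/3$. So $v$ changes by at least $\tau N/3$, a contradiction.

Consequently, $|v|\ge\tau N/16$ at no fewer than $N/16$ indices in $[t-1,t+2N-2]$. By (5),
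$$E_{t+2N}-E_t\ge\delta h\tau^2N^2/256-4N\tau^2\ge\tau^2 .$$
Iterating shows that $E_t$ is unbounded. Bounded iterates would give bounded $v_t$, $m_t$ and $E_t$, so the iterates are unbounded.

**Part 2.** Now put $E_t=p\Phi(d_t)+\frac h2v_t^2$. We prove by induction that
$$E_t\le9\tau^2/h+(2-\beta^t)\tau G.\tag{6}$$
This holds for $t=1$. If it holds for $t$, then the hypotheses give $\delta h|v_t|\le\delta\sqrt{18\tau^2+4h\tau G}\le\tau/10$.

Since $\Phi$ is convex and $1$-smooth,
$$\Phi(d_{t+1})-\Phi(d_t)\le e_{t+1}(d_{t+1}-d_t)-\tfrac12(e_{t+1}-e_t)^2.$$
Substitute (4) and use $-p^2ee'-\frac p2(e-e')^2\le-\frac{p^2}2(e^2+e'^2)$. This yields
$$E_{t+1}-E_t\le\delta\tau h|v_t|+\big(\delta+\tfrac3{16}\big)\tau^2-\tfrac{p^2}2(e_t^2+e_{t+1}^2)+\tau\alpha\beta^tG.$$
If $\max(|d_t|,|d_{t+1}|)\ge\tau$, the first three terms have negative sum, so (6) holds for $t+1$.

Otherwise, (4) gives $h|v_{t+1}|\le4\tau+\alpha\beta^tG$. Since $|v_{t+1}|\le(t+1)\tau$ and $(t+1)\alpha\beta^t\le1$, we obtain $hv_{t+1}^2\le4\tau|v_{t+1}|+\tau G$. Thus $\frac h2v_{t+1}^2\le8\tau^2/h+\tau G$. As $\Phi(d_{t+1})\le\tau^2/2$, (6) again holds for $t+1$.

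Hence $v_t$ and $d_t$ are bounded. So are $m_t$ and $Lx_{t-1}=(m_t-\beta m_{t-1})/\alpha$. ∎

## C Proof of Theorem 2 – Convergence of CC

By Lemma 2 and Markov's inequality, with probability at least $1-p$,
$$\eta\sum_{t\le T}(\delta\tau+r_t)^2\le CH.$$
We argue deterministically on this event. The constants $C$ below do not depend on the constant $c\le1/2$ in the hypotheses, which we choose last.

We have $D_1=\|g_1\|\le\sqrt{2L\Delta}$. The two hypotheses give
$$\sum_{t\le T}s_t^2\le CH/\eta,\qquad W_2(D_1)\le2L\Delta\Big(1+\frac1{\eta L}\Big)\le CH/\eta.$$
Let $b_k=\|M_{k+1}-M_k\|$ and $U_t=\sum_{k\le t}\|v_k\|^2$. The recursion for $M$ gives $b_k\le\eta L\sum_{j\le k}\alpha\beta^{k-j}\|v_j\|$. In particular, $\sum_{k\le t}b_k^2\le c^2U_t$.

We prove by induction that $\eta L\|v_t\|\le\kappa\tau/4$ for $t\le T$. Assume this for all smaller indices. For $k<t$ we then have $b_k\le\kappa\tau/4$. Considering $D_k\le\tau$ and $D_k>\tau$ separately shows that $b_k\le\lambda(D_k)(\kappa D_k/4+b_k)$. Since $D_{k+1}\le a_k+b_k$ and $a_k\le D_k+\tau$, Lemma 1 gives
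$$D_{k+1}\le D_k-\lambda(D_k)\big(\tfrac\kappa2D_k-2s_k-b_k\big),\qquad D_{k+1}\le D_k+2\tau.$$
Sum Lemma 3 with $q=2$ over $k<t$. Using $a_k\le D_k+2s_k$ and $D_t^2\le W_2(D_t)$, we find
$$W_2(D_t)+\sum_{k\le t}a_k^2\le CH/\eta+Cc^2U_t.\tag{7}$$
Smoothness, $\eta L\le1/2$ and $\|v_k-g_k\|\le a_k+\ell_k$ give
$$f(x_k)\le f(x_{k-1})-\tfrac\eta2\|g_k\|^2-\tfrac\eta4\|v_k\|^2+\eta a_k^2+\eta\ell_k^2.$$
Sum over $k\le t$ and apply (2) and (7). For small $c$, the terms $Cc^2U_t$ are absorbed, and
$$f(x_t)-f^\star+\eta\Big(\sum_{k\le t}\|g_k\|^2+U_t+W_2(D_t)\Big)\le CH.\tag{8}$$
The same bound holds at all smaller indices. As $M_t$ is a convex combination of $g_1,\dots,g_t$, we get $\|M_t\|\le C\sqrt{LH}$. The cubic part of $W_2$ gives $D_t\le C(H\tau/\eta)^{1/3}$. Hence
$$\eta L\|v_t\|\le\eta L(\|M_t\|+D_t+\tau)\le(Cc+Cc^{2/3}+c)\tau\le\kappa\tau/4$$
for small $c$. This closes the induction, and (8) at $t=T$ is the theorem. ∎

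## D Proof of Theorem 3 – Sharpness of the threshold

Let $(a,b)=(\frac12,\frac{\sqrt3}2)$. For a small absolute constant $\omega\in(0,\frac12]$, define
$$\varphi(y,z)=\tfrac14\Big[y_+^2+\omega z_+^2+\omega^2(-ay-bz)_+^2+\omega^3(y^2+z^2)\Big].$$
This function is $1$-smooth, strongly convex and positively homogeneous of degree two. As $\omega\to0$, the field $-\nabla\varphi/\|\nabla\varphi\|$ tends to
$$F=\begin{cases}(-1,0)&\text{on }S_1=\{y>0\},\\(0,-1)&\text{on }S_2=\{y<0<z\},\\(a,b)&\text{on }S_3=\{y<0,\ z<0\}.\end{cases}$$
On each compact subset of a sector, the convergence is uniform and $\|\nabla\varphi\|/\omega^2$ stays bounded away from zero.

### D.1 The limiting motion

Consider $\ddot X=F(X)$. A *section state* has position $(-Y,0)$ and velocity $(Q,W)$, with $Y,Q,W>0$. Put $P=QW-Y$ and suppose that $P>0$. Let $k=2/\sqrt3=2a/b=1/b$. One lap consists of four arcs.

1. The particle crosses $S_2$ in time $Y/Q$ and reaches $y=0$ with $\dot z=P/Q>0$.
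2. It spends time $2Q$ in $S_1$. This reverses $\dot y$ and raises $z$ by $2P$.
3. In $S_2$ the quantity $\dot z^2+2z$ is conserved. The particle thus reaches $z=0$ with velocity $(-Q,-W')$, where $W'=\sqrt{W^2+4P}$. At that moment $y=-(P+QW')$.
4. Under the force $(a,b)$, it returns to $z=0$ after time $2W'/b$. Its velocity is then $(Q',W')$ and its position is $(-Y',0)$, where
$$Q'=kW'-Q,\qquad P':=Q'W'-Y'=(1+k)(Q'-Q)W'-P.$$

The last arc stays in $S_3$ provided that $Y'>0$, because $y$ is convex in time along it.

Let $A=4k(1+k)=9.952\ldots$ and $I=k^2(2W^2+4P)-AQ^2$. This quantity is invariant, since
$$I'-I=4k^2(P+P')-A(Q'-Q)kW'=0.$$
Describe the shape of a state by $r=kW/Q$ and $j=I/Q^2$. The lap map becomes
$$\rho:=Q'/Q=\sqrt{A+j-r^2}-1,\qquad r'=1+1/\rho,\qquad j'=j/\rho^2.$$
On the box $\mathcal B=[1.5,2.1]\times[-0.1,0.1]$, we have
$$1.33\le\rho\le1.8,\qquad1.55\le r'\le1.76,\qquad|j'|\le0.06.$$
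So $\mathcal B$ is mapped into its interior. Moreover, on $\mathcal B$,
$$4k^2P/Q^2=A+j-2r^2\in[1,5.6],\qquad4k^2W/Q=4kr\ge6.9.$$
Thus $0<P<QW$ for every shape in $\mathcal B$. Applied before and after the lap, this verifies $P>0$ and $Y'>0$.

Let $\mathcal K$ be the compact set of section states with $Q=1$ and shape in $\mathcal B$. Their speeds are below $3$. Laps starting in $\mathcal K$ cross all sector boundaries transversally. By compactness, they last less than some $C_0$ and stay at distance more than some $c_0>0$ from the origin.

Finally, release the particle from rest at $X^\circ=-\big(\frac{3+\sqrt3}2,\sqrt3\big)$. After time $2$ it reaches the section with $(Y,Q,W)=\big(\frac{1+\sqrt3}2,1,\sqrt3\big)$. The shape of this state is $(2,0)$, which is interior to $\mathcal B$. Adjust $c_0$ and $C_0$ to cover this first arc as well.

### D.2 The discrete method follows the laps

At a scale $N>0$, put $X_t=x_t/(\eta\tau N^2)$ and $V_t=-v_t/(\tau N)$. Then
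$$X_t-X_{t-1}=\frac{V_t}N,\qquad V_t-V_{t-1}=-\frac{\operatorname{clip}(m_t-v_{t-1})}{\tau N},$$
where $m_t$ is the common message. Let $K=\eta LN$, so that $K\le\alpha N\le N$. By (1), (2) and $\|v_t-v_{t-1}\|\le\tau$,
$$\|m_t-(1-\beta^t)g_t\|\le\ell_t\le\|v_{t-1}\|+\tau/\alpha.$$
Homogeneity gives $g_t=KN\tau\nabla\varphi(X_{t-1})$. Hence, for $K\ge1$,
$$\Big\|\frac{m_t-v_{t-1}}{KN\tau}-(1-\beta^t)\nabla\varphi(X_{t-1})\Big\|\le\frac{2\|V_{t-1}\|+1}K.\tag{9}$$
Call $(t,N)$ a *checkpoint* if, at scale $N$, the state $(X_t,V_t)$ is within $3/N$ of $\mathcal K$.

**Lemma 4.** *For all sufficiently small $\omega$, the following hold whenever $\eta LN\ge\omega^{-3}$.*

1. *Every checkpoint $(t,N)$ is followed by a checkpoint $(t',N')$ with $t<t'\le t+C_0N$ and $1.3N\le N'\le2N$.*
2. *If $x_0=\eta\tau N^2X^\circ$, there is a checkpoint $(t',N')$ with $t'\le C_0N$ and $N/2\le N'\le2N$.*

*In both cases, the iterates along the way have norm at least $c_0\eta\tau N^2$.*

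*Proof.* Suppose that the first assertion fails along a sequence with $\omega\to0$. Then $K$, $\alpha N$ and $N$ tend to infinity. Interpolate $(X,V)$ linearly from the checkpoint, giving each round duration $1/N$. The functions $V$ are $1$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to $(X,\dot X)$, where $X$ is a $C^1$ curve with initial state in $\mathcal K$.

Take a compact interval of positive times on which $X$ lies in one sector. There $\beta^t\to0$, the gradient in (9) has norm at least of order $\omega^2$, and the error is $O(\omega^3)$. So clipping is eventually active, and the discrete acceleration converges uniformly to $F(X)$. Thus $\ddot X=F(X)$ inside the sectors. A $C^1$ curve that meets a boundary transversally enters the next sector immediately. Hence $X$ coincides with the lap of D.1, and continues into $S_2$ at its end.

Near the end of the lap, choose a round $t'$ at which the discrete $z$-coordinate changes from negative to nonnegative. Let $N'$ be $N$ times the first coordinate of $V_{t'}$, so that $N'/N\to\rho\in[1.33,1.8]$. Pass to scale $N'$ and replace the $z$-coordinate by zero. This moves the state by at most $\|V_{t'}\|/N'$. The resulting state has $Q=1$, and its shape converges to an interior point of $\mathcal B$. So $(t',N')$ is eventually a checkpoint with all the stated properties, a contradiction.

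The second assertion follows by the same argument, applied to the arc from $X^\circ$. ∎

Fix such an $\omega$, and take the ray through $X^\circ$. For $x_0=\eta\tau N^2X^\circ$,
$$\eta L\sqrt{Lf(x_0)}/\tau=\sqrt{\varphi(X^\circ)}\,(\eta LN)^2.$$
With $C$ large, the hypothesis of the theorem gives $\eta LN\ge2\omega^{-3}$. Lemma 4 then produces checkpoints $(t_i,N_i)$ with $N_1\ge N/2$ and geometrically growing $N_i$. Summing the durations gives $t_{i+1}=O(N_i)$. For $t_i\le t\le t_{i+1}$, we conclude that
$$\|x_t\|\ge c_0\eta\tau N_i^2\ge c(\|x_0\|+\eta\tau t^2).$$
The same bound holds on the first arc. ∎

## E Proof of Theorem 4 – Exact complexity

**Upper bound.** Let $c_0\le1\le C_0$ be the constants of Theorem 2, and take $p=1/4$. Set
$$\tau=\frac{c_1\epsilon}\delta,\qquad\alpha=c_2\min\Big\{1,\frac\tau{\sqrt{L\Delta}},\frac{\epsilon^2}{\delta\sigma^2}\Big\},\qquad\eta=\frac{c_0\alpha}L,\qquad T=\Big\lceil\frac{8C_0\Delta}{\eta\epsilon^2}\Big\rceil.$$
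Since $1/n\le\delta$, we have $\mathcal E\le(c_1^2+c_2+c_2^2/c_1^2)\epsilon^2$. Choose $c_1$ and then $c_2\le1/4$ so that $\mathcal E\le\epsilon^2/(8C_0)$. Then $H\le12\Delta$, and both hypotheses of Theorem 2 hold. With probability at least $3/4$, the average of $\|g_t\|^2$ is at most $\epsilon^2$. The value of $T$ has the claimed order.

**Lower bound.** Suppose that $(\eta,\beta,\tau,T)$ succeeds in Definition 2. Put $G=2\epsilon$ and $B=\Delta/(2G)$. On the real line, take $x_0=0$ and
$$f'(x)=\min\{G,\,(G+L(x+B))_+\}.$$
This function is $L$-smooth, and $f(0)-f^\star=GB+G^2/(2L)\le\Delta$. Its derivative equals $2\epsilon$ on $[-B,\infty)$. Success therefore requires $x_t<-B$ for some $t<T$.

*First term.* Let all workers be honest and noiseless. Then $0\le v_t\le G$, so
$$T\ge\frac{B}{\eta G}=\frac\Delta{8\eta\epsilon^2}\ge\frac{L\Delta}{8\epsilon^2}.\tag{10}$$

*Second term.* If $\delta\tau\ge G$, the attackers can cancel the noiseless good messages and keep $v_t=0$ forever. Hence $\tau<2\epsilon/\delta$.

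Next use the function of Theorem 3, started on the ray at value $\Delta$. If $\eta L\sqrt{L\Delta}\ge C\tau$, that theorem and strong convexity give $\|g_t\|\ge c\sqrt{L\Delta}>\epsilon$ for all $t$. Hence $\eta L\sqrt{L\Delta}<C\tau<2C\epsilon/\delta$. Substituting into (10) gives $T\ge c\delta(L\Delta)^{3/2}/\epsilon^3$.

*Third term.* If $\sigma\le G$, this term is dominated by the first. Otherwise return to the one-dimensional function and put $p=G^2/\sigma^2$. Let $g_{i,t}=g_t\chi_{i,t}/p$, where the $\chi_{i,t}$ are independent Bernoulli variables with mean $p$. These gradients are unbiased with variance at most $\sigma^2$. The good messages satisfy
$$m_{i,t}\le z_{i,t}:=\frac{\alpha G}p\sum_{k\le t}\beta^{t-k}\chi_{i,k}.$$
The $z_{i,t}$ are independent across workers. Subadditivity of the square root and $1-\sqrt\beta\ge\alpha/2$ give $\mathbb E\sqrt{z_{i,t}}\le2\sqrt{Gp/\alpha}$. Therefore
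$$S_t:=\frac1{\delta n^2}\sum_{i\ne j\in\mathcal G}\sqrt{z_{i,t}z_{j,t}}\qquad\text{satisfies}\qquad\mathbb ES_t\le\frac{4Gp}{\alpha\delta}.$$

Let every attacker send $v_{t-1}-\tau$, and put $u_t=(v_t)_+$. The update is nondecreasing in $v_{t-1}$ and in each good message. Writing $u=u_{t-1}$, we obtain
$$v_t\le u+\frac1n\sum_{i\in\mathcal G}\operatorname{clip}(z_{i,t}-u)-\delta\tau.$$
Let $\lambda=\lambda(u)$, $y_i=\min(1,\lambda z_{i,t}/\tau)$ and $Y=\frac1n\sum_{i\in\mathcal G}y_i$. Checking $u\le\tau$ and $u>\tau$ separately gives $\operatorname{clip}(z_{i,t}-u)\le\tau y_i-\lambda u(1-y_i)$. Hence
$$v_t\le u-(1-2\delta)\lambda u+(\tau+\lambda u)(Y-\delta).$$
If $Y>\delta$, then $\delta\ge1/n$ and $y_i\le\sqrt{\lambda z_{i,t}/\tau}$ imply
$$\delta(Y-\delta)\le Y\Big(Y-\frac1n\Big)\le\frac1{n^2}\sum_{i\ne j}y_iy_j\le\frac{\lambda\delta S_t}\tau.$$
Since $\lambda u\le\tau$, in all cases $u_t\le u-\lambda(\kappa u-2S_t)$. Also $u_t\le u+\tau$. Summing Lemma 3 with $q=1$, starting from $u_0=0$, gives $\sum_{t<T}u_t\le C\sum_{t\le T}S_t$.

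Success requires $\eta\sum_{t<T}u_t>B$. By Markov's inequality, $\frac34\le C\eta TGp/(\alpha\delta B)$. Since $\alpha/\eta\ge L$, this gives $T\ge c\delta\sigma^2L\Delta/\epsilon^4$. ∎

## F Proof of Theorem 5 and Corollary 6 – Convergence of FCC

Put $G_t=\|g_t\|$, $\gamma_t=\min(G_t,R)$ and $S_t^2=\max_{0\le u\le t}\beta^{t-u}s_u^2$. From $\|v_t\|\le\beta\|v_{t-1}\|+\tau$ and (2),
$$\|v_t\|\le\tau/\alpha=2R/\kappa,\qquad\ell_t\le R/12.\tag{11}$$

**Tracking error.** The forgetful center satisfies $D_t\le\beta a_{t-1}+\alpha G_t$. Call round $t$ a *reset* if $D_t\le\max(8s_t/\kappa,\gamma_t/4)$. At a reset, Lemma 1 gives
$$a_t\le10s_t/\kappa+\gamma_t/4.$$
We also count round $0$ as a reset, with $\gamma_0=0$. The bound holds there because $a_0=\|g_1\|\le s_0$.

In any other round, Lemma 1 gives $a_t\le D_t-\frac\kappa2\min(D_t,\tau)$. The subtracted term is at least $\min(\kappa\gamma_t/8,\alpha R)\ge\alpha\gamma_t$. Hence
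$$a_t\le\beta a_{t-1}+\alpha(G_t-\gamma_t).$$
Fix $t\ge1$, let $u\le t$ be the last reset, and put $w=\beta^{t-u}$. Unroll the recursion back to $u$. Both $\gamma_k$ and $G_k-\gamma_k$ are $1$-Lipschitz functions of $g_k$, so (1) gives
$$\|v_t-g_t\|\le\frac{10ws_u}\kappa+\frac{\gamma_t}4+(1-w)(G_t-\gamma_t)+3\ell_t.\tag{12}$$

**Descent direction.** We have $\langle g_t,v_t\rangle\ge G_t(G_t-\|v_t-g_t\|)$ and $\gamma_t/4+w(G_t-\gamma_t)\ge wG_t/4$. Thus (12) implies
$$\langle g_t,v_t\rangle\ge\frac{G_t\gamma_t}2-3G_t\ell_t+w\Big(\frac{G_t^2}4-\frac{10G_ts_u}\kappa\Big).$$
The last term is at least $-100S_t^2/\kappa^2$. Also $3G_t\ell_t\le G_t\gamma_t/4+9\ell_t^2$, by (11) when $G_t\ge R$ and by Young's inequality otherwise. Therefore
$$\langle g_t,v_t\rangle\ge G_t\gamma_t/4-9\ell_t^2-100S_t^2/\kappa^2.\tag{13}$$

**Step lengths.** Use (11) when $G_t\ge R$ and (12) otherwise. In both cases,
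$$\|v_t\|^2\le(5G_t\gamma_t+300S_t^2)/\kappa^2+27\ell_t^2.$$
By (2), $\sum\ell_t^2\le(\kappa/24)^2\sum\|v_t\|^2$, where all sums run over $1\le t\le T$. It follows that
$$\kappa^2\sum\|v_t\|^2\le6\sum G_t\gamma_t+320\sum S_t^2.\tag{14}$$

**Combining the bounds.** Sum $f(x_t)\le f(x_{t-1})-\eta\langle g_t,v_t\rangle+\frac{L\eta^2}2\|v_t\|^2$. Using (13) and $\eta L\le\kappa^2/192$, we get
$$\frac14\sum G_t\gamma_t\le\frac\Delta\eta+\frac{7\kappa^2}{384}\sum\|v_t\|^2+\frac{100}{\kappa^2}\sum S_t^2.$$
By (14), the middle term is at most $\frac18\sum G_t\gamma_t+6\sum S_t^2$. Hence $\sum G_t\gamma_t\le8\Delta/\eta+C\sum S_t^2$. Lemma 2 gives $\mathbb ES_t^2\le3\beta^t\|g_1\|^2+C\mathcal E$, and $\sum\beta^t\|g_1\|^2\le2L\Delta/\alpha\le\Delta/\eta$. This proves Theorem 5. ∎

**Proof of Corollary 6.** Let $\bar\delta=\delta+1/n$, and set
$$\tau=\frac{c_1\epsilon}{\bar\delta},\qquad\alpha=c_2\min\Big\{1,\frac{\epsilon^2}{\bar\delta\sigma^2}\Big\},\qquad\eta=\frac{\kappa\alpha}{24L}.$$
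Then $\mathcal E\le(c_1^2+c_2+c_2^2/c_1^2)\epsilon^2$. Choose $c_1$ and then $c_2$ so small that $\alpha\le\kappa/8$, $R\ge\epsilon$, and the term $C\mathcal E$ in Theorem 5 is at most $\epsilon^2/8$. For the stated $T$, the term $C\Delta/(\eta T)$ is also at most $\epsilon^2/8$. Averaging the inequality $G_t\le\epsilon/2+2G_t\gamma_t/\epsilon$ completes the proof. ∎
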